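# Fréchet Change-Point Detection in Arbitrary Metric Spaces: An Exact Criterion for the Brownian Bridge Limit and a Test Without Cut-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fréchet scan of Dubey and Müller detects changes in the center or spread of a sequence of random objects. Its null limit, a squared standardized Brownian bridge, was derived under conditions of total boundedness, uniqueness, growth and entropy, after cutting off a fixed fraction of the split points at each end. We determine exactly when this limit holds. In any separable metric space, for a nondegenerate distribution with four moments, it holds if and only if the bias of the empirical Fréchet variance and the locally maximal excess risk of the sample mean are both $o(n^{-1/2})$. Neither condition implies the other. We then remove the cut-off. Under slightly stronger conditions the maximum over all split points has a Gumbel limit, and the resulting test detects changes at any distance of larger order than $\log\log n$ from the ends. The bias condition for this limit cannot be relaxed from $o$ to $O$. Both theorems apply under the original assumptions, and in separable Hadamard spaces without boundedness or entropy conditions.

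## 1. Introduction

A change-point test asks whether the observations in an ordered sample share one distribution. For real data the null theory of likelihood ratio scans is well understood. A scan over the central split points converges to a functional of the Brownian bridge, and a scan over all split points has an extreme value limit of the type found by Darling and Erdős (1956); see Csörgő and Horváth (1997).

Networks, covariance matrices and probability distributions are often modeled as random objects, that is, as random elements of a metric space. Building on their two-sample test (Dubey and Müller, 2019), Dubey and Müller (2020), henceforth DM, proposed a scan that compares the Fréchet means and variances on the two sides of each split. Their main result, Theorem 1 of DM, gives a distribution-free null limit. It assumes a totally bounded space, unique and well separated means, quadratic growth and a quadratic expansion of the Fréchet function, and two entropy bounds. It also requires a cut-off near the endpoints, which DM identify as the one tuning parameter of the method.

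The closest later work is Jiang, Zhu and Shao (2023). They self-normalize the scan to allow serial dependence, and replace entropy bounds by a stochastic expansion of the squared distance. They retain total boundedness, uniqueness, quadratic growth and trimming. Other procedures for objects use different statistics, such as similarity graphs (Chen and Zhang, 2015) or Hilbert space embeddings (Zhang, Zhu and Shao, 2026); Song (2026) gives a review. We are not aware of a necessary condition for the limit of the Fréchet scan, or of a limit law for its untrimmed maximum.

This paper supplies both, without altering the scan function. Theorem 1 is a necessary and sufficient condition for the conclusion of DM's theorem. It assumes no compactness, and neither existence nor uniqueness of a mean. Theorem 2 approximates the scan uniformly up to the ends of the sample and gives a Gumbel limit for its maximum. Both theorems hold under the assumptions of DM, and under much weaker ones (Propositions 1 and 2). Two examples show that the conditions are tight in the following ways. The test can reject a true null hypothesis with probability tending to one although the empirical Fréchet variance obeys the usual central limit theorem. The Gumbel limit can fail at the boundary of our bias condition.

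Section 2 defines the statistics. Section 3 contains the assumptions and results, Section 4 the examples, and Section 5 a discussion. Proofs are in the Appendix, where borrowed techniques are credited.

## 2. Methodology

### 2.1. Model

Let $(\Omega,d)$ be a separable metric space with a base point $o$, and let $Y_1,\dots,Y_n$ be independent random objects in $\Omega$. Under $H_0$ they have a common law $P$. Under $H_1$ the first $k_n$ have law $Q_1$ and the others have law $Q_2$. Except in Proposition 3 we work under $H_0$, with an infinite sequence $Y_1,Y_2,\dots$. Write

$$f_\omega=d^2(\cdot,\omega),\qquad F(\omega)=Pf_\omega,\qquad V=\inf_\Omega F,\qquad g_\omega=f_\omega-F(\omega).$$

Thus $V$ is the Fréchet variance. The excess risk of $\omega$ is $\mathcal E(\omega)=F(\omega)-V$, and $\Omega_\delta=\{\omega:\mathcal E(\omega)\le\delta\}$. The norm of $L^2(P)$ is $\|\cdot\|$. We put $L(t)=\log\log\max(t,e^e)$.

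### 2.2. Test statistics

Let $P_k$ and $P_k'$ be the empirical measures of $Y_1,\dots,Y_k$ and of $Y_{k+1},\dots,Y_n$. A prime always refers to the second segment. Put $\hat V_k=\inf_\omega P_kf_\omega$.

Minimizers need not exist. We therefore fix, for each $k$, any symmetric Borel function $\hat\mu_k$ of $Y_1,\dots,Y_k$ with

$$P_kf_{\hat\mu_k}\le\hat V_k+1/k .$$

Such functions exist by separability, and exact sample means are a special case. The rule for length $n-k$, applied to the second segment, defines $\hat\mu_k'$. Set

$$A_k=\hat V_k-\hat V_k',\qquad B_k=(P_kf_{\hat\mu_k'}-\hat V_k)+(P_k'f_{\hat\mu_k}-\hat V_k').$$

Both brackets in $B_k$ are nonnegative. They compare DM's "contaminated" variances with the ordinary ones. Let $\hat\sigma^2$ be the empirical variance of $f_{\hat\mu_n}(Y_i)$, $i\le n$. The scan function of DM is

$$T_n(u)=\frac{u(1-u)}{\hat\sigma^2}\,(A_k^2+B_k^2),\qquad k=[nu],$$

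with the conventions $0/0=0$ and $x/0=\infty$ for $x>0$.

DM restrict $u$ to $\mathcal I_c=[c,1-c]$, where $0<c<1/2$. Their limit is $\mathcal G^2$, where $\mathcal G(u)=\mathcal B(u)/\sqrt{u(1-u)}$ and $\mathcal B$ is a Brownian bridge. We also study the untrimmed maximum

$$M_n=\max_{1\le k<n}nT_n(k/n),$$

and the test that rejects $H_0$ when

$$M_n>2L(n)+\log L(n)-\log\pi-2\log\{-\tfrac12\log(1-\alpha)\}.\tag{2.1}$$

## 3. Theory

### 3.1. Assumptions

Two standing assumptions make the studentization meaningful.

- **(S1)** $Ed^4(Y,o)<\infty$.
- **(S2)** $\lim_{\delta\downarrow0}\inf_{\omega\in\Omega_\delta}\|g_\omega\|>0$.

In the setting of DM, (S1) is automatic and (S2) is their implicit requirement that the limit of $\hat\sigma^2$ be positive. Define

$$b_n=\sqrt n\,(V-E\hat V_n)\ge0,\qquad \mathcal E_n=\mathcal E(\hat\mu_n).$$

The criterion for the trimmed limit consists of two conditions.

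- **(B)** $b_n\to0$.
- **(E)** $\sqrt n\max_{n\le k\le2n}\mathcal E_k\to0$ in probability.

For the untrimmed limit we use the following stronger versions.

- **(S1+)** $E[d^4(Y,o)\,1\{d(Y,o)>t\}]=o(1/L(t))$ as $t\to\infty$.
- **(B+)** $b_nL(n)\to0$.
- **(E+)** $\sqrt n\,\mathcal E_n\to0$ almost surely.

In place of the set of Fréchet means we use the set $K$ of all $L^2(P)$ limits of sequences $g_{\omega_j}$ with $\mathcal E(\omega_j)\to0$. If $\Omega$ is compact, then $K=\{g_\mu:\mu\text{ is a Fréchet mean}\}$. Condition (S2) says that $0\notin K$.

The next two propositions verify the conditions in the main classes of spaces. Let $N(\varepsilon)$ be the covering number of $\Omega$.

**Proposition 1.** *Let $\Omega$ be totally bounded.*

*(a) If $\int_0^1\sqrt{\log N(\varepsilon)}\,d\varepsilon<\infty$, then (B) and (E) hold if and only if $K$ is a singleton.*

*(b) If $\log N(\varepsilon)\le C\varepsilon^{-\beta}$ with $0<\beta<2$, and $(\operatorname{diam}\Omega_\delta)^{1-\beta/2}L(1/\delta)\to0$ as $\delta\to0$, then (B+) and (E+) hold.*

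*(c) Assumptions (A1)–(A3) of DM imply the hypotheses of (b).*

For a compact space as in (a), the criterion is therefore that any two Fréchet means be almost surely equidistant from $Y$. No growth condition is involved. In (b), quadratic growth is replaced by a bound on $\operatorname{diam}\Omega_\delta$ that is only a power of $1/\log\log(1/\delta)$.

**Proposition 2.** *Let $\Omega$ be a separable Hadamard space, let $\hat\mu_k$ be the exact sample mean, and assume (S1). Then $b_n=O(n^{-1/2})$ and (E+) holds.*

This covers closed convex subsets of separable Hilbert spaces, and hence the three classes of examples in DM. It includes unbounded subsets of $\mathbb R^d$, which DM's theory excludes.

### 3.2. Main results

The first lemma shows that separability alone provides the compactness that we need.

**Lemma 1.** *Assume (S1).*

*(a) Almost surely $\hat V_n\to V$ and $\mathcal E_n\to0$. The set $K$ is nonempty and compact. For each $g\in K$, almost surely $\hat V_n\le V+P_ng$.*

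*(b) $\sup_n\operatorname{Var}(\sqrt n\,\hat V_n)<\infty$.*

*(c) There are constants $c_n$, finite sets $K_n\subset K$, and $K_n$-valued functions $\hat g_n$ of $\hat\mu_n$, such that $\|\hat g_n-g_{\hat\mu_n}\|=o_P(1)$, $\hat\sigma=\|\hat g_n\|+o_P(1)$, and*

$$\sqrt n(V+P_n\hat g_n-\hat V_n)-o_P(1)\le c_n\le\sqrt n\big(V+\max_{g\in K_n}P_ng-\hat V_n\big)+o_P(1).$$

The second lemma is deterministic. It compares $A_k$ with an ordinary cumulative sum contrast of the exchangeable variables $f_{\hat\mu_n}(Y_i)$. Put

$$D_k=(P_k-P_k')f_{\hat\mu_n},\qquad R_k=P_kf_{\hat\mu_n}-\hat V_k\ge0,\qquad R_k'=P_k'f_{\hat\mu_n}-\hat V_k'\ge0 .$$

**Lemma 2.** *For every sample and $1\le k<n$,*

$$|D_k-A_k|\le R_k+R_k'\le B_k+2/k+2/(n-k).$$

When $K=\{g\}$ we write

$$\sigma=\|g\|,\qquad h_\omega=g_\omega-g,\qquad v(\delta)=\sup_{\Omega_\delta}\|h_\omega\|,\qquad U_n=\sqrt n(V+P_ng-\hat V_n).$$

Then $U_n\ge0$ and $EU_n=b_n$. With $\mathcal E_k'=\mathcal E(\hat\mu_k')$, the definitions give

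$$A_k=(P_k-P_k')g-\frac{U_k}{\sqrt k}+\frac{U_k'}{\sqrt{n-k}},\tag{3.1}$$

$$B_k=\Big(\frac{U_k}{\sqrt k}+\mathcal E_k'+P_kh_{\hat\mu_k'}\Big)+\Big(\frac{U_k'}{\sqrt{n-k}}+\mathcal E_k+P_k'h_{\hat\mu_k}\Big).\tag{3.2}$$

The next two lemmas control the last term in each bracket of (3.2). They use only the bias condition, and no bound on the complexity of $\Omega$. Throughout, $C$ denotes a constant that may depend on $(\Omega,d,P)$.

**Lemma 3.** *Under (S1) and (B), $K$ is a singleton, and for all $m\ge1$ and $0<\delta\le1$,*

$$v(\delta)\le Cm^{-1/4}+4b_m+4\sqrt m\,\delta .$$

**Lemma 4.** *Assume (S1) and (B), and put $\bar b_N=\max_{m\le N}(m/N)^{1/4}b_m$, so that $\bar b_N\to0$. Let $N\ge2$, $0<\delta\le1$ and $x\ge1$. Let $\omega_0,\dots,\omega_{N-1}$ be random points of $\Omega_\delta$, where $\omega_k$ is a function of $Y_1,\dots,Y_k$ and of auxiliary variables independent of $Y_1,\dots,Y_N$. Then, with probability at least $1-2e^{-x}-CN^{-1/3}$,*

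$$\max_{0\le k<N}\frac1{\sqrt N}\sum_{i=k+1}^Nh_{\omega_k}(Y_i)\le C\{\bar b_N+\sqrt N\delta+v(\delta)\sqrt x+N^{-1/7}x\}.$$

We can now characterize the conclusion of DM's Theorem 1.

**Theorem 1.** *Assume $H_0$, (S1) and (S2), and fix $c\in(0,1/2)$. The following are equivalent.*

*(i) $\{nT_n(u):u\in\mathcal I_c\}\Rightarrow\{\mathcal G^2(u):u\in\mathcal I_c\}$ in $\ell^\infty(\mathcal I_c)$.*

*(ii) $\sqrt n\sup_{u\in\mathcal I_c}B_{[nu]}\to0$ in probability.*

*(iii) Conditions (B) and (E) hold.*

*In particular, if (i) holds for one cut-off, it holds for every cut-off.*

The main difficulty is that (i) implies (iii). One has to exclude that $A_k^2$ and $B_k^2$ both misbehave while their sum has the correct law. A comparison of zero sets shows that $K$ lies on a line, and a comparison of tails then shows that $K$ is a point.

To scan up to the ends of the sample, we need rates for the remainders.

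**Lemma 5.** *Under (S1+), (S2), (B+) and (E+), we have $\sqrt{L(n)}\,U_n\to0$ almost surely and $L(n)(\hat\sigma-\sigma)\to0$ in probability.*

Let $S_k=\sum_{i\le k}g(Y_i)/\sigma$, and let

$$G_{n,k}=\sqrt{\frac n{k(n-k)}}\Big(S_k-\frac knS_n\Big)$$

be the classical standardized cumulative sum.

**Theorem 2.** *Assume $H_0$, (S1+), (S2), (B+) and (E+). For every sequence $m_n\to\infty$ with $m_n\le n/2$,*

$$\max_{m_n\le k\le n-m_n}\big|nT_n(k/n)-G_{n,k}^2\big|\to0\quad\text{in probability}.\tag{3.3}$$

*Moreover, for every real $x$,*

$$\Pr\{M_n\le2L(n)+\log L(n)-\log\pi+2x\}\to\exp(-2e^{-x}).\tag{3.4}$$

*Hence the test (2.1) has asymptotic level $\alpha$.*

By Proposition 1(c), the cut-off can be dropped under the assumptions that DM already make. The next result shows what is gained. Let $F_j,V_j$ be the Fréchet function and variance of $Q_j$. When the means of $Q_1$ and $Q_2$ exist and are well separated, $\inf(F_1+F_2)>V_1+V_2$ says that they differ.

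**Proposition 3.** *Assume $H_1$ with fixed $Q_1,Q_2$ satisfying (S1). Suppose that $V_1\ne V_2$ or $\inf(F_1+F_2)>V_1+V_2$. If $\min(k_n,n-k_n)/L(n)\to\infty$, then the power of (2.1) tends to one.*

## 4. Examples

Condition (E) does not imply (B). For the uniform law on a two-point space, $\mathcal E_n=0$ but $K$ has two elements. The first example shows that (B) does not imply (E).

### 4.1. A regular Fréchet variance with a divergent scan

Let $P$ be uniform on $X=[0,1]^3$, with $d(x,x')=\min(1,10|x-x'|)$. Let $\Psi$ be the set of functions $\psi:X\to[0,1/10]$ that are 1-Lipschitz for the Euclidean norm, and put

$$\phi_\psi(x)=\{2/5+x_1/10+\psi(x)-(P\psi)^2\}^{1/2}.$$

On $\Omega=X\sqcup\Psi$ define $d(x,\psi)=\phi_\psi(x)$ and $d(\psi,\psi')=\|\phi_\psi-\phi_{\psi'}\|_\infty$. Each $\phi_\psi$ takes values in $[0.6,0.8]$ and is 1-Lipschitz for $d$, so $d$ is a metric. The space is compact by the Arzelà–Ascoli theorem.

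We have $F(x)>0.99$ on $X$, and $F(\psi)=0.45+P\psi-(P\psi)^2$. Thus $\psi=0$ is the unique mean, $V=0.45$, and $g(x)=(x_1-1/2)/10\not\equiv0$. Also

$$P_nf_\psi-V-P_ng=P_n\psi-(P\psi)^2.\tag{4.1}$$

Let $W$ be the Euclidean 1-Wasserstein distance between $P_n$ and $P$. Then $EW^2=O(n^{-2/3})$, by Dudley (1969) and bounded differences. Since $P_n\psi\ge(P\psi-W)_+$, the right side of (4.1) is at least $-2W^2$. For $x\in X$ we have $V+P_ng-P_nf_x\le20W-0.49\le CW^2$. Hence $b_n=O(n^{-1/6})$. So (B+) holds, and $\sqrt n(\hat V_n-V)\Rightarrow N(0,\sigma^2)$.

Now take $\psi_n=\min(1/10,\min_{i\le n}|\cdot-Y_i|)$. Then $P_n\psi_n=0$, and a volume bound gives $P\psi_n\ge c_0n^{-1/3}$ with $c_0>0$. By (4.1), any admissible $\hat\mu_n$ either lies in $X$ or is a function $\psi$ with $(P\psi)^2\ge c_0^2n^{-2/3}-1/n$. In both cases $\mathcal E_n\ge c_0n^{-1/3}/2$ for large $n$. By (3.2), $nT_n(1/2)\to\infty$ in probability under $H_0$.

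### 4.2. Condition (B+) cannot be relaxed to $b_n=O(1/L(n))$

Fix $\kappa>0$. Put $\chi(s)=\exp(-e^{\kappa/s})$ for $0<s\le1$, and $\chi(0)=0$. Let $\omega(s)$ be the point of the upper half plane with first coordinate $(1+s)/4$ and squared norm $1/2+\chi(s)$. Let $\Omega\subset\mathbb R^2$ consist of this arc and the two points $(\pm1,0)$, and let $P$ be uniform on those two points. Use exact sample means.

Here $V=3/2$, the unique mean is $\omega(0)$, $g(y)=-y_1/2$, and

$$f_{\omega(s)}=V+\chi(s)+(1+s)g\quad P\text{-almost surely}.$$

If $|P_kg|\le1/16$, then $\hat\mu_k=\omega(\hat s)$, where $\hat s$ minimizes $\chi(s)+sP_kg$. If also $|P_kg|\le k^{-1/4}$, then $\chi(\hat s)\le k^{-1/4}$. For large $k$ this gives $\hat s\le2\kappa/L(k)$, and so

$$U_k+\sqrt k\,\mathcal E_k\le2\kappa\sqrt k\,|P_kg|/L(k).$$

Hoeffding's inequality now yields $b_k=O(1/L(k))$, and the law of the iterated logarithm yields (E+). In particular the trimmed limit holds.

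Let $s_n=\kappa/L(n)$, so that $\chi(s_n)=1/n$. Uniformly in $k\le n/\log n$,

$$\sqrt k(V-\hat V_k)\ge-(1+s_n)\sigma S_k/\sqrt k-n^{-1/2},\qquad \sqrt k\,|\hat V_k'-V|=O_P((\log n)^{-1/2}).$$

The event $\{0\le P_ng\le1/16\}$ has probability tending to $1/2$. On it, $\hat\mu_n=\omega(0)$ and $\hat\sigma\le\sigma$. Writing $Z_n=\max_{k\le n/\log n}(-S_k/\sqrt k)$, we obtain on this event

$$M_n\ge(1+s_n)^2Z_n^2-o_P(1)\ge Z_n^2+4\kappa-o_P(1).$$

By the one-sided theorem of Darling and Erdős (1956), $Z_n^2-2L(n)-\log L(n)$ has a limit law, which does not involve $\kappa$. Therefore, for any $\alpha$ and all sufficiently large $\kappa$, the lower limit of the size of (2.1) exceeds $0.49$.

## 5. Discussion

Theorem 1 reduces the validity of the Fréchet scan to two properties of a single sample. Every set of sufficient conditions for the bridge limit, within (S1) and (S2), must imply them. Section 4.1 shows that a central limit theorem for the Fréchet variance is not enough, because the contaminated variances also measure how the sample mean performs on new data.

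The conditions of Theorem 2 are sufficient, and (B+) is sharp in the sense of Section 4.2, but we do not claim that they are necessary. Convergence in Darling–Erdős limits is slow. In small samples one may prefer to calibrate $M_n$ by permutation, which is exact under $H_0$. We have not treated serial dependence, spaces that grow with $n$, or the bootstrap.

## Appendix A. Auxiliary results and proofs of the lemmas

The map $\omega\mapsto f_\omega(y)$ is continuous and $\Omega$ is separable, so all suprema over $\omega$ reduce to countable ones. Reversing the sample shows that the primed quantities at $k$ have the same joint law as the unprimed quantities at $n-k$. We use six tools.

**(T1)** (Bousquet, 2002.) Let $Z=\sup_\phi\sum_{i\le m}\phi(Y_i)$ over a countable class of centered functions that contains $0$, with $|\phi|\le\tau$ and $\|\phi\|\le v$. With probability at least $1-e^{-x}$,

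$$Z\le EZ+\sqrt{2x(mv^2+2\tau EZ)}+\tau x/3\le2EZ+v\sqrt{2mx}+2\tau x.$$

**(T2)** For independent centered vectors $X_i\in\mathbb R^p$, $p\ge2$,

$$E\max_j\sum_iX_{ij}\le E\max_j\sum_i(-X_{ij})+C\Big(\log^2p\sum_iE\|X_i\|_\infty^3\Big)^{1/3}.$$

This follows from the smoothed Lindeberg method of Chatterjee (2005). The function $\lambda^{-1}\log\sum_je^{\lambda z_j}$ is within $\lambda^{-1}\log p$ of $\max_jz_j$. Its third derivative in direction $w$ is at most $8\lambda^2\|w\|_\infty^3$ in absolute value. Replace $X_i$ by $-X_i$ one index at a time. The first two moments agree, so each replacement costs at most $3\lambda^2E\|X_i\|_\infty^3$. Then optimize over $\lambda$.

**(T3)** An integrable supremum $Z_k=\sup_\phi P_k\phi\ge0$ is a reverse submartingale for the symmetric $\sigma$-fields; compare van der Vaart and Wellner (1996, Lemma 2.4.5). Hence $\Pr(\sup_{k\ge m}Z_k>t)\le t^{-q}EZ_m^q$ for $q\ge1$.

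**(T4)** Suppose $z_{n1},\dots,z_{nn}\in\mathbb R^p$ have mean zero, empirical covariance tending to $\Sigma$, and $\max_i|z_{ni}|=o(\sqrt n)$. If they are put in uniformly random order, their partial sums divided by $\sqrt n$ converge to a Brownian bridge with covariance matrix $\Sigma$. For $p=1$ this is Theorem 24.1 of Billingsley (1968), which also gives tightness for general $p$. The finite-dimensional limits follow from the combinatorial central limit theorem (Bolthausen, 1984).

**(T5)** (Einmahl, 1989; see Dierickx and Einmahl, 2016, Theorem 2.1.) Let $S_k$ be partial sums of independent copies of $\xi$, where $E\xi=0$, $E\xi^2=1$ and $E\xi^21\{|\xi|>t\}=o(1/L(t))$. Then

$$\Pr\Big\{\sqrt{2L(n)}\max_{k\le n}|S_k|/\sqrt k\le2L(n)+\tfrac12\log L(n)-\tfrac12\log\pi+x\Big\}\to\exp(-e^{-x}).$$

**(T6)** If $ES=0$, then Hölder's inequality gives $2E(-S)_+=E|S|\ge(ES^2)^{3/2}(ES^4)^{-1/2}$.

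### Proof of Lemma 1

(a) The triangle inequality gives

$$d^2(\hat\mu_n,o)\le2P_nf_{\hat\mu_n}+2P_nf_o\le4P_nf_o+2.\tag{A.1}$$

So there is a ball about $o$, of fixed radius $r$, that contains $\Omega_1$ and almost surely contains $\hat\mu_n$ for all large $n$.

We partition this ball by an equicontinuity argument in the manner of Ranga Rao (1962). Let $(z_j)$ be dense in $\Omega$. For an integer $J$, put two points in the same cell when their distances to each of $z_1,\dots,z_J$ have the same integer part after multiplication by $J$. There are finitely many cells. For $\omega,\omega'$ in one cell,

$$|f_\omega(y)-f_{\omega'}(y)|\le w_J(y):=2\{d(y,o)+r\}\min\Big\{2r,\ J^{-1}+2\min_{j\le J}d(y,z_j)\Big\}.$$

Dominated convergence gives $\|w_J\|\to0$. Thus the class $\{f_\omega\}$, indexed by the ball, has finite $L^2$ bracketing numbers. It follows that the uniform strong law holds on the ball for $f_\omega$, for $f_\omega^2$, and for $f_\omega\phi$ with any fixed $\phi\in L^2(P)$. This gives $\hat V_n\to V$ and $\mathcal E_n\to0$.

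Total boundedness in $L^2$ shows that $K$ is nonempty and compact. For $g\in K$, some sequence $f_{\omega_j}$ tends to $V+g$ almost everywhere. Hence $\hat V_n\le V+P_ng$ almost surely.

(b) Let $\hat\mu^{(i)}$ be the sample mean with $Y_i$ omitted. Omitting $Y_i$ lowers $\inf_\omega\sum_lf_\omega(Y_l)$ by an amount between $0$ and $1+d^2(Y_i,\hat\mu^{(i)})$. The second moment of this bound is uniformly bounded, by (A.1) and (S1). The Efron–Stein inequality gives (b).

(c) We use the Efron–Stein inequality to replace a remainder by its mean, as del Barrio and Loubes (2019) do for transport costs. Call a cell active if $\mathcal E$ has infimum $0$ on it. For each active cell choose $g\in K$ that is a limit along a sequence in that cell, and put $\pi(\omega)=g$ on the cell. Then $|f_\omega-V-\pi(\omega)|\le w_J$ for all $\omega$ in active cells, outside one $P$-null set.

Choose $\delta_n\to0$ with $\Pr(\mathcal E_n\le\delta_n)\to1$. Then choose $J=J_n\to\infty$ so slowly that, for large $n$, $\Omega_{\delta_n}$ meets only active cells. Let $K_n$ be the range of $\pi$. Put $\hat g_n=\pi(\hat\mu_n)$ if $\mathcal E_n\le\delta_n$, and let $\hat g_n$ be a fixed element of $K_n$ otherwise. Then $\|\hat g_n-g_{\hat\mu_n}\|=o_P(1)$, and the uniform strong law gives the claim about $\hat\sigma$.

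Finally let

$$Z_n=\sqrt n\sup_{\omega\in\Omega_{\delta_n}}P_n\{V+\pi(\omega)-f_\omega\},\qquad c_n=EZ_n .$$

Efron–Stein gives $\operatorname{Var}Z_n\le2\|w_{J_n}\|^2$, so $Z_n=c_n+o_P(1)$. Taking $\omega=\hat\mu_n$ yields the lower bound in (c). The inequality $P_nf_\omega\ge\hat V_n$ yields the upper bound. ∎

Parts (a) and (b) have a consequence that we use twice:

$$\text{if }K=\{g\}\text{ and }U_n\to0\text{ in probability, then (B) holds.}\tag{A.2}$$

Indeed, a tight sequence with bounded variances is bounded in $L^2$, and so is uniformly integrable.

### Proof of Lemma 2

We have $D_k-A_k=R_k-R_k'$, which gives the first inequality. The near-optimality of $\hat\mu_n$, and then of $\hat\mu_k'$, gives

$$kR_k+(n-k)R_k'\le nP_nf_{\hat\mu_k'}+1-k\hat V_k-(n-k)\hat V_k'\le k(P_kf_{\hat\mu_k'}-\hat V_k)+2 .$$

So $R_k$ is at most the first bracket of $B_k$ plus $2/k$. The bound for $R_k'$ is symmetric. ∎

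### Proof of Lemma 3

For $g_1,g_2\in K$, Lemma 1(a) and the central limit theorem give

$$b_n\ge\sqrt n\,E\max(-P_ng_1,-P_ng_2)=\tfrac12\sqrt n\,E|P_n(g_1-g_2)|\to\|g_1-g_2\|/\sqrt{2\pi}.$$

Hence $K=\{g\}$. Since $\Omega_1$ is bounded, all $h_\omega$ with $\omega\in\Omega_1$ are dominated, outside one null set, by $H=C\{1+d(\cdot,o)\}\in L^4(P)$.

We have $-h_\omega=V+g-f_\omega+\mathcal E(\omega)$. Therefore

$$E\sup_{\omega\in\Omega_\delta}\Big(-\sum_{i\le m}h_\omega(Y_i)\Big)_+\le\sqrt m\,b_m+m\delta .\tag{A.3}$$

Fix $\omega\in\Omega_\delta$ and put $S=\sum_{i\le m}h_\omega(Y_i)$. Then $ES^2=m\|h_\omega\|^2$ and $ES^4\le3m^2\|h_\omega\|^4+mPH^4$. If $m\|h_\omega\|^4\ge PH^4$, then (T6) gives $E|S|\ge\sqrt m\|h_\omega\|/2$, and (A.3) gives $\|h_\omega\|\le4b_m+4\sqrt m\delta$. Otherwise $\|h_\omega\|\le Cm^{-1/4}$. ∎

**Truncation.** Given $N$, let $\tilde h_\omega$ be $h_\omega1\{H\le N^{1/3}\}$ minus its mean. Then

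$$|\tilde h_\omega|\le\min(2N^{1/3},H+PH),\qquad\|\tilde h_\omega\|\le\|h_\omega\|,\qquad P(H1\{H>N^{1/3}\})\le C/N.$$

Consequently (A.3) holds for $\tilde h_\omega$ and $m\le N$, with an added constant $C$. Outside an event of probability $CN^{-1/3}$, no $H(Y_i)$ with $i\le2N$ exceeds $N^{1/3}$. In that case, replacing $h_\omega$ by $\tilde h_\omega$ changes any sum over a subset of $\{1,\dots,2N\}$ by at most $C$.

### Proof of Lemma 4

It suffices to treat $\tilde h_\omega$. Consider the blocks $I=(N-(j+1)\ell,\,N-j\ell]\subset(0,N]$, where $\ell$ is a power of two and $j\ge0$. By the binary expansion of $N-k$, each interval $(k,N]$ is a disjoint union of such blocks, with at most one of each length. For a block of length $\ell$ put

$$Z_I=\max_{k<\min I}\Big(\sum_{i\in I}\tilde h_{\omega_k}(Y_i)\Big)_+ .$$

Condition on the auxiliary variables and on the observations preceding $I$. Then $Z_I$ is a maximum over at most $N+1$ fixed functions, including $0$. Reversing signs by (T2) and applying (A.3), we see that its conditional mean is at most

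$$\sqrt\ell\,b_\ell+\ell\delta+C(\ell\log^2N)^{1/3}.$$

Apply (T1) conditionally, with $x_\ell=x+2\log(N/\ell)$. There are at most $N/\ell$ blocks of length $\ell$, so the total failure probability is at most $\sum_\ell(\ell/N)e^{-x}\le2e^{-x}$. Outside the failure event, all the sums in the lemma are at most

$$C\sum_\ell\big\{\sqrt\ell\,b_\ell+\ell\delta+(\ell\log^2N)^{1/3}+v(\delta)\sqrt{\ell x_\ell}+N^{1/3}x_\ell\big\}.$$

Here $\ell$ runs over the powers of two up to $N$. Using $b_\ell\le(N/\ell)^{1/4}\bar b_N$, this is at most

$$C\{\sqrt N\,\bar b_N+N\delta+v(\delta)\sqrt{Nx}+N^{1/3}x\log^2N\}.$$

Divide by $\sqrt N$ to finish. ∎

### Proof of Lemma 5

Lemma 3 with $m=\lceil\sqrt N\rceil$, together with (B+), gives

$$v(N^{-1/2})=o(1/L(N)).\tag{A.4}$$

*The remainder $U_k$.* Let $N$ be a power of two and $\delta=N^{-1/2}$. Define

$$Z_k=\sup_{\omega\in\Omega_\delta}\{-P_k\tilde h_\omega-\mathcal E(\omega)\}_+ .$$

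By (E+), the truncation bounds and Borel–Cantelli, almost surely for all large $N$ we have

$$U_k/\sqrt k\le-P_kh_{\hat\mu_k}-\mathcal E_k+1/k\le Z_k+C/N,\qquad N\le k\le2N.$$

Put $J=\lceil\log N\rceil$, and for $1\le j\le J$ let $Z^{(j)}=\sup_{\Omega_{j\delta/J}}(-\sum_{i\le N}\tilde h_\omega(Y_i))_+$. Slicing according to the value of $\mathcal E(\omega)$ gives

$$NZ_N\le\max_{j\le J}\{Z^{(j)}-N(j-1)\delta/J\}_+ .$$

By (A.3), $EZ^{(j)}\le\sqrt Nb_N+Nj\delta/J+C\le C\sqrt N$. The first inequality of (T1) now shows that for $x\ge1$, with probability at least $1-Je^{-x}$,

$$\sqrt NZ_N\le b_N+1/J+v(\delta)\sqrt{2x}+CN^{-1/12}x .$$

Take $q=2L(N)$, which exceeds $\log J$ for large $N$. Integrating the tail bound gives

$$\sqrt N(EZ_N^q)^{1/q}\le C\{b_N+1/J+v(\delta)\sqrt q+N^{-1/12}q\}=o(L(N)^{-1/2}).$$

By (T3), $\sup_{k\ge N}Z_k$ exceeds $3(EZ_N^q)^{1/q}$ with probability at most $3^{-q}\le(\log N)^{-2}$. This is summable over powers of two, which proves the first claim.

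*The estimator $\hat\sigma$.* Put $\hat h=f_{\hat\mu_n}-V-g$. Let $\hat v^2$ and $\hat m_4$ be its second and fourth central moments under $P_n$. Since $\mathcal E_n\to0$, we have $\hat m_4=O_P(1)$. Let $m=[n/2]$ and $S=\sum_{i\le m}\{\hat h(Y_i)-P_n\hat h\}$. Because $P_n\hat h\le1/n$, we have $-S\le\sqrt m\,U_m+1$.

Let $E^*$ denote expectation given the unordered sample. Then $E^*S=0$ and $E^*S^2\ge m\hat v^2/2$. The convex comparison with sampling with replacement (Hoeffding, 1963, Theorem 4) gives $E^*S^4\le3m^2\hat v^4+m\hat m_4$. Applying (T6) as in Lemma 3, we obtain

$$\hat v\le(\hat m_4/m)^{1/4}+CE^*U_m+Cm^{-1/2}=O_P(n^{-1/4}+b_m)=o_P(1/L(n)).$$

Now $\hat\sigma$ differs by at most $\hat v$ from the empirical standard deviation of $g$, so it remains to treat $P_ng^2$. Since $|g|\le C(1+f_o)$, condition (S1+) gives

$$Pg^21\{|g|>t\}=o(1/L(t)).\tag{A.5}$$

The contribution of $\{|g|>n^{1/4}\}$ to $P_ng^2$ therefore has mean $o(1/L(n))$. The remaining part has variance at most $\sigma^2n^{-1/2}$. Hence $P_ng^2-(P_ng)^2=\sigma^2+o_P(1/L(n))$. ∎

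## Appendix B. Proofs of the main results

### Proof of Theorem 1

Let $\mathcal K_n=\{[nu]:u\in\mathcal I_c\}$. By Lemma 1 and (S2), $\hat\sigma$ is bounded away from $0$ and $\infty$ in probability. Define

$$W_{n0}(u)=n^{-1/2}\sum_{i\le k}\{f_{\hat\mu_n}(Y_i)-P_nf_{\hat\mu_n}\}=\sqrt n\,\frac kn\Big(1-\frac kn\Big)D_k,\qquad k=[nu].$$

Given the unordered sample, $\hat\mu_n$ is fixed and the order is uniformly random. By (A.1) and (S1), $\max_if_{\hat\mu_n}(Y_i)=o_P(\sqrt n)$. Hence (T4) gives $W_{n0}/\hat\sigma\Rightarrow\mathcal B$.

**(ii) implies (i).** By Lemma 2, $\sqrt n(A_k-D_k)\to0$ in probability, uniformly on $\mathcal K_n$. Thus $nT_n(u)=W_{n0}^2(u)/\{u(1-u)\hat\sigma^2\}+o_P(1)$ uniformly on $\mathcal I_c$.

**(iii) implies (ii).** By Lemma 3, $K=\{g\}$. Since $U_k/\sqrt k=\sup_\omega P_k(V+g-f_\omega)$, (T3) and (B) give

$$\max_{k\in\mathcal K_n}(U_k+U_k')\to0\quad\text{in probability}.\tag{B.1}$$

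By (E), there is $\varepsilon_n\to0$ such that, with probability tending to one, all $\hat\mu_k$ and $\hat\mu_k'$ with $k\in\mathcal K_n$ lie in $\Omega_\delta$, where $\delta=\varepsilon_n/\sqrt n$. Lemma 3 gives $v(\delta)\to0$.

Apply Lemma 4 with $N=n$. Take $\omega_k=\hat\mu_k$ when this point lies in $\Omega_\delta$, and a fixed point of $\Omega_\delta$ otherwise. Letting $n\to\infty$ and then $x\to\infty$ gives $\sqrt n\max_{\mathcal K_n}(P_k'h_{\hat\mu_k})_+=o_P(1)$. Reversing the sample gives the same for $P_kh_{\hat\mu_k'}$. Now (ii) follows from (3.2) and $B_k\ge0$.

**(i) implies (iii).** Note that (i) gives $nT_n(1/2)\Rightarrow\chi_1^2$.

*Step 1: $\sqrt k(\hat V_k-V)=O_P(1)$.* Take $n=2k$. Then $B_k\ge V-\hat V_k+P_kg_{\hat\mu_k'}$. Here $\sqrt kB_k=O_P(1)$ by (i), and $\sqrt kP_kg_{\hat\mu_k'}=O_P(1)$ by conditioning on the second half. This bounds $V-\hat V_k$ from above. Lemma 1(a) bounds it from below.

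*Step 2: $K$ lies on a line through the origin.* Suppose that $g_1,g_2\in K$ are linearly independent. For $j=1,2$ put

$$W_{nj}(u)=n^{-1/2}\sum_{i\le[nu]}\{g_j(Y_i)-P_ng_j\},\qquad\rho_{nj}=\sqrt n(V+P_ng_j-P_nf_{\hat\mu_n}).$$

The $\rho_{nj}$ are symmetric statistics, and they are tight by Step 1. By the uniform strong law, the empirical covariance matrix of $(f_{\hat\mu_n},g_1,g_2)$ differs by $o_P(1)$ from the Gram matrix of $(\hat g_n,g_1,g_2)$.

Since $K$ is compact, along a subsequence we have joint convergence

$$\big(nT_n,\ (W_{nj})_{j=0}^2,\ \hat g_n,\ \rho_{n1},\rho_{n2}\big)\Rightarrow\big(X,\ (W_j)_{j=0}^2,\ \hat g,\ \rho_1,\rho_2\big).$$

Here $X$ has the law of $\mathcal G^2$, and $\hat g\in K$. By (T4), conditionally on $(\hat g,\rho_1,\rho_2)$ the process $(W_0,W_1,W_2)$ is a Brownian bridge whose covariance matrix is the Gram matrix of $(\hat g,g_1,g_2)$.

Lemma 2 gives $|D_k|\le|A_k|+B_k+O(1/n)$ on $\mathcal K_n$. In the limit,

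$$W_0^2(u)\le2u(1-u)\|\hat g\|^2X(u),\qquad u\in\mathcal I_c .$$

So the event that $X$ has a zero in $\mathcal I_c$ is contained in the event that $W_0$ has one. The two events have equal probability, because $W_0/\|\hat g\|$ is a standard bridge. They therefore coincide almost surely.

On the other hand, Lemma 1(a) gives $kR_k\ge\sum_{i\le k}(f_{\hat\mu_n}-V-g_j)(Y_i)$. Hence $\sqrt nR_k\ge W_{n0}(u)-W_{nj}(u)-|\rho_{nj}|$ for $k=[nu]$. Lemma 2 then gives, in the limit,

$$\|\hat g\|^2X(u)\ge u(1-u)\{W_0(u)-W_j(u)-|\rho_j|\}_+^2,\qquad j=1,2 .$$

Whatever the value of $\hat g\neq0$, at least one $g_j$ is not a multiple of it. For that $j$, the pair $(W_0,W_j)$ is conditionally a nondegenerate planar bridge, and so has full support in $C(\mathcal I_c;\mathbb R^2)$. Thus, with positive probability,

$$W_0(c)<0<W_0(1-c)\qquad\text{and}\qquad\min_{\mathcal I_c}(W_0-W_j)>|\rho_j| .$$

On this event $W_0$ has a zero in $\mathcal I_c$ and $X$ has none, a contradiction.

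*Step 3: $K$ is a singleton.* Write $K=\{\theta g_0:\theta\in\Theta\}$ with $\|g_0\|=1$. Let $\theta_-\le\theta_+$ be the extreme points of $\Theta$, which are nonzero by (S2). Choose the sign of $g_0$ so that $|\theta_-|\le\theta_+$, and suppose that $\theta_-<\theta_+$.

Put $\xi_n=\sqrt nP_ng_0$ and $\hat g_n=\hat\theta_ng_0$. By Step 1, the constants $c_n$ in Lemma 1(c) are bounded above. So there is a constant $M$ such that, with probability tending to one,

$$\hat\theta_n\xi_n-M\le\sqrt n(\hat V_n-V)\le\min(\theta_-\xi_n,\theta_+\xi_n).\tag{B.2}$$

Let $n=2k$. Write $\xi,\hat\theta$ and $\xi',\hat\theta'$ for these quantities computed from the two halves. For a large fixed $t$, consider the event

$$\Gamma_t=\{-t-1\le\xi\le-t,\quad t+\sqrt t\le\xi'\le t+\sqrt t+1\}.$$

On $\Gamma_t$ we have $\xi_n=(\xi+\xi')/\sqrt2\ge(\sqrt t-1)/\sqrt2$. The following statements hold on $\Gamma_t$, apart from an event whose probability tends to zero as $k\to\infty$. The implied constants depend only on $M$ and $\theta_\pm$.

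Applying (B.2) to both halves and to the whole sample gives

$$\hat\theta=\theta_++O(1/t),\qquad\hat\theta'=\theta_-+O(1/t),\qquad\hat\sigma=|\theta_-|+O(t^{-1/2}),$$

$$\sqrt k(\hat V_k-V)=-\theta_+t+O(1),\qquad\sqrt k(\hat V_k'-V)=\theta_-t+O(\sqrt t).$$

By independence of the halves, $\sqrt k(P_kf_{\hat\mu_k'}-V)\ge\hat\theta'\xi-o_P(1)$ and $\sqrt k(P_k'f_{\hat\mu_k}-V)\ge\hat\theta\xi'-o_P(1)$. Hence

$$\sqrt kA_k=-(\theta_-+\theta_+)t+O(\sqrt t),\qquad\sqrt kB_k\ge2(\theta_+-\theta_-)t-O(\sqrt t).$$

Since $nT_n(1/2)=k(A_k^2+B_k^2)/(2\hat\sigma^2)$, it follows that $nT_n(1/2)\ge2\lambda t^2(1-Ct^{-1/2})$, where

$$\lambda=\frac{(\theta_-+\theta_+)^2+4(\theta_+-\theta_-)^2}{4\theta_-^2}>\frac{2\theta_-^2+2\theta_+^2}{4\theta_-^2}\ge1 .$$

Letting $k\to\infty$, we obtain $\Pr\{\chi_1^2\ge2\lambda t^2(1-Ct^{-1/2})\}\ge\lim_k\Pr(\Gamma_t)$. As $t\to\infty$, the left side is $\exp\{-\lambda t^2(1+o(1))\}$ and the right side is $\exp\{-t^2(1+o(1))\}$. This is impossible, so $K=\{g\}$.

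*Step 4: condition (B).* Lemma 1(c) now reads $U_k=c_k+o_P(1)$. For $n=2k$, the first bracket in (3.2) gives

$$\sqrt kB_k\ge U_k+\sqrt kP_kh_{\hat\mu_k'}=c_k+o_P(1).$$

The law $\chi_1^2$ charges every neighborhood of zero, so $\limsup c_k\le0$. Thus $U_k\to0$ in probability, and (A.2) gives (B).

*Step 5: condition (E).* By (3.1), (B.1) and Donsker's theorem, the process $X_n^{I}(u)=nu(1-u)A_{[nu]}^2/\hat\sigma^2$ converges weakly to $\mathcal G^2$. Any subsequential limit of the pair $(X_n^I,nT_n)$ consists of two continuous processes with the same law, the first lying below the second. They must be equal. This proves (ii).

Fix $\varepsilon>0$. Let $\nu$ be the first $k\in\mathcal K_n$ with $\sqrt n\,\mathcal E_k>\varepsilon$, or $\max\mathcal K_n$ if there is none. This is a stopping time. Given $Y_1,\dots,Y_\nu$, the variable $\sqrt nP_\nu'h_{\hat\mu_\nu}$ is centered, with variance at most $\|h_{\hat\mu_\nu}\|^2/c$. This variance is $o_P(1)$, since $\mathcal E_k\to0$ almost surely and $K=\{g\}$.

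The second bracket in (3.2) therefore gives $\sqrt n\,\mathcal E_\nu\le\sqrt nB_\nu+o_P(1)=o_P(1)$. So $\sqrt n\max_{\mathcal K_n}\mathcal E_k\to0$ in probability. Since $c<1/2$, every range $[N,2N]$ is covered by a bounded number of sets $\mathcal K_n$ with $n\asymp N$. This proves (E). ∎

### Proof of Theorem 2

*Step 1: the term $B_k$.* We show that

$$\max_{m_n\le k\le n/2}\sqrt k\,B_k\to0\quad\text{in probability}.\tag{B.3}$$

By Lemma 5 and (E+), the terms $U_k$, $U_k'$, $\sqrt k\,\mathcal E_k$ and $\sqrt k\,\mathcal E_k'$ are uniformly $o_P(1)$ on this range. It remains to bound the two cross terms of (3.2) from above.

Fix $\varepsilon\in(0,1)$. Group the indices as $N/2<k\le N$, with $N$ a power of two, so that $m_n\le N<n$. Put $\delta_N=\varepsilon/\sqrt N$ and $x_N=2L(N)$. By (E+), with probability tending to one, $\hat\mu_k$ and $\hat\mu_k'$ lie in $\Omega_{\delta_N}$ for every $N$ and every $k$ in its group. As before, points outside $\Omega_{\delta_N}$ are replaced by a fixed point when we apply Lemma 4.

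First apply Lemma 4 to the reversed sequence $Y_N,\dots,Y_1$, with $Y_{N+1},\dots,Y_n$ as auxiliary variables. For all $k$ in the group it gives

$$\sqrt kP_kh_{\hat\mu_k'}\le C\{\bar b_N+\varepsilon+v(\delta_N)\sqrt{x_N}+N^{-1/7}x_N\}.$$

Next apply it to $Y_1,\dots,Y_n$, with the same $\delta_N$ and $x_N$. This gives

$$\sqrt kP_k'h_{\hat\mu_k}\le C\sqrt{N/n}\,\{\bar b_n+\varepsilon\sqrt{n/N}+v(\delta_N)\sqrt{x_N}+n^{-1/7}x_N\}.$$

By (A.4), both bounds are at most $C\varepsilon+o(1)$, uniformly over the groups. The failure probabilities sum to at most $C\sum_{N\ge m_n}\{(\log N)^{-2}+N^{-1/3}\}$, which tends to zero because $N$ runs over powers of two. This proves (B.3).

*Step 2: proof of (3.3).* By symmetry we may take $k\le n/2$. Put $w_k=\sqrt{k(n-k)/n}$. Then $\hat\sigma^2nT_n(k/n)=w_k^2(A_k^2+B_k^2)$, and (3.1) gives $|w_kA_k-\sigma G_{n,k}|\le U_k+U_k'$. Also

$$|G_{n,k}|\le|S_k|/\sqrt k+|S_n-S_k|/\sqrt{n-k}.\tag{B.4}$$

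The law of the iterated logarithm and Kolmogorov's inequality give $\max_{k\le n/2}|G_{n,k}|/\sqrt{L(k)}=O_P(1)$. Lemma 5 gives $\max_{m_n\le k\le n/2}\sqrt{L(k)}(U_k+U_k')=o_P(1)$. Together with (B.3), these bounds yield

$$\hat\sigma^2nT_n(k/n)=\sigma^2G_{n,k}^2+o_P(1)$$

uniformly on the range. Finally, $\max_kG_{n,k}^2=O_P(L(n))$ and $\sigma^2/\hat\sigma^2=1+o_P(1/L(n))$. This proves (3.3).

*Step 3: the maximum of $|G_{n,k}|$.* This is the classical reduction to the two ends of the sample (Csörgő and Horváth, 1997). Put $n_1=[n/\log n]$.

Truncation at $\sqrt N$ and Bernstein's maximal inequality give, for $x\ge2$,

$$\Pr\Big(\max_{k\le N}|S_k|>x\sqrt N\Big)\le2e^{-x/C}+N\Pr(|S_1|>\sqrt N).$$

The last term is summable over powers of two. There are $O(L(n))$ powers of two in $[n_1,2n]$. Taking $x=L(n)^{1/4}$ and using (B.4), we get

$$\max_{n_1\le k\le n-n_1}|G_{n,k}|=O_P(L(n)^{1/4}).$$

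Uniformly for $k\le n_1$, we have $G_{n,k}=S_k/\sqrt k+O_P((\log n)^{-1/2})$. The analogous statement holds at the right end, and the two approximating maxima are independent. By (A.5), (T5) applies to each of them. Replacing $L(n_1)$ by $L(n)$ has a negligible effect. Multiplying the two limits and squaring the threshold gives (3.4) with $\max_kG_{n,k}^2$ in place of $M_n$.

*Step 4: the first and last indices.* For each fixed $k$, (A.1) shows that $nT_n(k/n)$ and $G_{n,k}^2$ are $O_P(1)$, and the same holds at $n-k$. Choose $m_n\to\infty$ so slowly that both maxima over $\min(k,n-k)<m_n$ are at most $L(n)$ with probability tending to one. Then (3.3) and Step 3 give (3.4). ∎

### Proof of Proposition 3

Let $k=k_n$. Lemma 1(a), applied to each segment, gives $A_k\to V_1-V_2$ in probability. Moreover,

$$B_k\ge(P_k+P_k')f_{\hat\mu_k'}-\hat V_k-\hat V_k'-\frac1{n-k}\ge\inf(F_1+F_2)-V_1-V_2-o_P(1),$$

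by the uniform law on balls. By (A.1), $\hat\sigma=O_P(1)$. Thus

$$M_n\ge\tfrac12\min(k,n-k)(A_k^2+B_k^2)/\hat\sigma^2$$

is of larger order than $L(n)$, which is the order of the critical value. ∎

## Appendix C. Spaces that satisfy the assumptions

### Proof of Proposition 1

Suppose $K=\{g\}$, and put $Z_n(\delta)=\sup_{\Omega_\delta}|P_nh_\omega|$. The definition of $\hat\mu_n$ gives

$$\mathcal E_n+U_n/\sqrt n\le Z_n(\delta)+1/n\qquad\text{when }\mathcal E_n\le\delta.\tag{C.1}$$

(a) Necessity is part of Lemma 3. For sufficiency, note that $\omega\mapsto f_\omega$ is Lipschitz in the supremum norm. So $\{f_\omega\}$ is a bounded Donsker class. Also $v(\delta)\to0$ as $\delta\to0$, because $K=\{g\}$.

Asymptotic equicontinuity in mean (van der Vaart and Wellner, 1996, Lemma 2.3.11) gives $\sqrt nEZ_n(\delta_n)\to0$ for every $\delta_n\to0$. Choose $\delta_n\to0$ with $\Pr(\sup_{k\ge n}\mathcal E_k\le\delta_n)\to1$. Then (C.1) and (T3) give (E), and also $U_n\to0$ in probability. Now (A.2) gives (B).

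(b) Put $r(\delta)=\operatorname{diam}\Omega_\delta$. Since $r(\delta)\to0$, the set $K$ is a singleton. Dudley's entropy bound and the bounded differences inequality give, for $q\ge1$,

$$\sqrt n\{EZ_n(\delta)^q\}^{1/q}\le C\{r(\delta)^{1-\beta/2}+r(\delta)\sqrt q\}.\tag{C.2}$$

With $\delta=\infty$ and $q=12$, (C.1) and (C.2) yield $\Pr(\mathcal E_n>n^{-1/3})=O(n^{-2})$. Taking $\delta=n^{-1/3}$ and $q=1$, we then obtain

$$b_n\le Cr(n^{-1/3})^{1-\beta/2}+O(n^{-1/2})=o(1/L(n)).$$

For $N$ a power of two, apply (T3) and (C.2) with $\delta=N^{-1/3}$ and $q=2L(N)$. Borel–Cantelli gives $\sqrt N\sup_{k\ge N}Z_k(N^{-1/3})\to0$ almost surely. By (C.1), this implies (E+).

(c) The entropy bound is part of (A3). Assumption (A2) provides, for each $\varepsilon>0$, a constant $\kappa_0>0$ such that, with probability tending to one, $P_nf_\omega\ge\hat V_n+\kappa_0$ whenever $d(\omega,\hat\mu_n)>\varepsilon$. By the uniform strong law, $r(\kappa_0/2)\le2\varepsilon$. So $r(\delta)\to0$, and the local quadratic growth in (A1) then gives $r(\delta)=O(\sqrt\delta)$. ∎

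### Proof of Proposition 2

The first-moment bound below is the stability argument used by Escande (2023) and Brunel and Serres (2025). The second-moment bound adapts an argument of Feldman and Vondrák (2018).

We use three facts about Hadamard spaces (Sturm, 2003, Propositions 2.4 and 4.4 and Theorem 6.3).

- The mean $\mu$ satisfies $\mathcal E(\omega)\ge d^2(\omega,\mu)$. Hence $K=\{g_\mu\}$.
- The quadruple inequality gives $|g_\omega(y)-g_{\omega'}(y)|\le2d(\omega,\omega')\varrho(y)$, where $\varrho(y)=Ed(y,Y)$ belongs to $L^4(P)$.
- The mean is 1-Lipschitz in the 1-Wasserstein distance.

Let $\hat\mu^{i}$ and $\hat\mu^{ij}$ be the sample means with one and two observations omitted. The third fact gives $d(\hat\mu_n,\hat\mu^i)\le\{n(n-1)\}^{-1}\sum_ld(Y_i,Y_l)$. So $d(\hat\mu_n,\hat\mu^i)$ and $d(\hat\mu^i,\hat\mu^{ij})$ have $L^4$ norms at most $C/n$.

Put $\zeta_i=h_{\hat\mu^i}(Y_i)$ and $\zeta_i^j=h_{\hat\mu^{ij}}(Y_i)$. Then

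$$\mathcal E_n+U_n/\sqrt n=-P_nh_{\hat\mu_n}=-\frac1n\sum_i\zeta_i+\eta_n,\qquad E\eta_n^2\le C/n^2 .$$

Each $\zeta_i$ is centered given the other observations. Taking expectations gives $E\mathcal E_n+b_n/\sqrt n\le C/n$, which is the claim about $b_n$. It also gives $E\zeta_i^2\le CEd^2(\hat\mu^i,\mu)\le C/n$.

For $i\ne j$, integrating out $Y_i$ or $Y_j$ shows that $\zeta_i^j\zeta_j$, $\zeta_i\zeta_j^i$ and $\zeta_i^j\zeta_j^i$ have mean zero. Therefore

$$|E\zeta_i\zeta_j|=|E(\zeta_i-\zeta_i^j)(\zeta_j-\zeta_j^i)|\le C/n^2 .$$

It follows that $E\mathcal E_n^2\le C/n^2$.

Let $n_j=[j^{5/4}]$. Then $\sum_jn_jE\mathcal E_{n_j}^2<\infty$, so $\sqrt{n_j}\,\mathcal E_{n_j}\to0$ almost surely. The variable

$$\sqrt{n_j}\sum_{n_j<k\le n_{j+1}}d(\hat\mu_k,\hat\mu_{k-1})$$

has fourth moment $O(j^{-3/2})$, so it also tends to zero almost surely. Since $F$ is Lipschitz on bounded sets and $(\hat\mu_k)$ is almost surely bounded, (E+) follows. ∎
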